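# The Optimal Dependence of Deep Forest Margin Bounds on the Mixture Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascaded deep forest is an additive model $F=\sum_t\alpha_th_t$ whose layers come from growing classes $\mathcal H_t$. Lv, Yang and Zhou bounded its generalization gap at margin $r$ using the complexity term $r^{-2}\ln m\,\ln\sum_t\alpha_t|\mathcal H_t|$. We determine the optimal complexity term. It is the solution $\mathcal K$ of a knapsack problem over the layers, and the gap at empirical margin loss at most $\tau$ is $O(\sqrt{\tau\mathcal K/m}+\mathcal K/m)$. We prove a matching lower bound, at the same margin, for every coefficient vector, depth and sample size, provided that $r\le1/5$ and the class sizes grow at least as a fixed power of the layer index. Up to absolute constants, the upper bound implies the theorem of Lv, Yang and Zhou and the tight single-class bound of Larsen and Schalburg. It can be smaller than both by an unbounded factor.

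## 1 Introduction

Deep models need not be built from differentiable units. The deep forest of Zhou and Feng [15] stacks forests in layers and passes the predictions of each layer to the next as extra features. Later layers therefore range over much larger classes than earlier ones. A generalization theory has to say how much a large class costs when it receives only a small share of the vote.

Lv, Yang and Zhou [13] wrote the cascade as $F=\sum_{t=1}^T\alpha_th_t$ with $h_t\in\mathcal H_t$. For $m$ samples, their main theorem bounds the gap between the test error and the empirical margin loss by

$$O\Big(\lambda\sqrt{\frac{\mu_0}m}+\frac{\mu_0}m\Big),\qquad \mu_0=\frac{\ln m\,\ln(2\sum_t\alpha_t|\mathcal H_t|)}{r^2}+\ln\frac2\delta, \tag{1}$$

where $\lambda$ is the ratio of the standard deviation of the training margins to their mean. The coefficients sit inside a logarithm and have little effect: halving the weight of the largest class lowers that logarithm by at most $\ln2$. We find their true effect.

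### 1.1 Our results

Let $|\mathcal H_t|\le2^{d_t}$. In Section 2 we define the *mixture complexity* $\mathcal K(\alpha,r,\tau)$. It is the smallest number of bits with which some layers can be stored exactly and the others approximated, leaving a total error below $r/2$.

**Mixture coefficients.** For empirical margin loss at most $\tau$, Theorem 1 bounds the gap by $O(\sqrt{\tau\mathcal K/m}+\mathcal K/m)$ at constant confidence. It also gives a version for coefficients learned from the data. Theorem 2 shows that the bound, optimized over the allowed $\tau$, is tight for each individual profile $(\alpha_t,d_t)_{t\le T}$, under the two conditions in the abstract.

**Margin distribution.** A special case, Corollary 1, replaces $\mu_0$ in (1) by

$$\frac{\Gamma^2}{r^2}\ln\Big(2+\min\Big\{\frac1{\lambda^2},\frac{mr^2}{\Gamma^2}\Big\}\Big)+\ln\frac1\delta,\qquad \Gamma=\sum_t\alpha_t\sqrt{d_t}.$$

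The full theorem gains more. Suppose $|\mathcal H_t|=2^{td}$ and $\alpha_t\propto t^{-5/4}$. Then $\mu_0$ grows like $T$ and $\Gamma^2$ like $\sqrt T$, while $\mathcal K$ stays bounded.

### 1.2 Additional related work

For a single class $\mathcal H$, margin bounds began with Schapire et al. [14] and were refined by Gao and Zhou [4]. Larsen and Schalburg [11] obtained the complexity term $r^{-2}\ln|\mathcal H|\ln(e/\tau)$, matching the lower bounds of Grønlund et al. [5, 6]. Høgsgaard [7] obtained the tight rate for VC classes at zero margin loss. These results are tight in the worst case over the coefficients, and they charge every voter equally.

Two lines of work use the coefficients. Koltchinskii and Panchenko [10] exploit decaying weights within one class, by keeping the heavy voters and sampling the rest. Cortes, Mohri and Syed [3] allow several classes and average their Rademacher complexities. In terms of cardinalities their leading term is $\Gamma/(r\sqrt m)$, which does not improve when the margin loss is small. We know of no earlier lower bound for a prescribed profile of coefficients and class sizes.

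Our upper bound uses Maurey-type random approximation as in [14], the split into stored and sampled voters from [10], and ramp losses with contraction as in [9]. Larsen and Schalburg [11] also combine random approximation with contraction. Our lower bound takes random classes and under-sampled points from [5, 6], and uses a weighted second moment in the manner of Achlioptas and Peres [1].

## 2 Cascaded Deep Forest

We use the model of [13]. Forest blocks $g_t$ define the layers and the final score by

$$h_1(x)=g_1(x),\qquad h_t(x)=g_t\Big(\Big[x,\sum_{l<t}\alpha_lh_l(x)\Big]\Big),\qquad F=\sum_{t=1}^T\alpha_th_t,$$

where $\alpha$ is a probability vector. As in [13], the analysis uses only that $h_t\in\mathcal H_t$, for finite classes $\mathcal H_1\subseteq\dots\subseteq\mathcal H_T$ of functions $\mathcal X\to[-1,1]$ fixed before sampling. We call every such sum an *ensemble*.

Fix integers $1\le d_1\le\dots\le d_T$ with $|\mathcal H_t|\le2^{d_t}$. The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. The empirical margin loss and the gap are

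$$\hat R_r(F)=\Pr_S[yF(x)<r],\qquad \Delta_r(F)=\Pr_{\mathcal D}[yF(x)\le0]-\hat R_r(F).$$

For $A\subseteq[T]$ we write $d(A)=\sum_{t\in A}d_t$, and likewise for other sequences. The letters $c,C$ denote positive absolute constants.

**Definition 1.** For $\tau\in(0,1/2]$ and an integer $K\ge1$, put

$$\psi_t=\begin{cases}\sqrt{1-\tau^{d_t/K}}&d_t\le K,\\ 1&d_t>K.\end{cases}$$

For $r\in(0,1]$, a pair $(K,A)$ with $A\subseteq[T]$ is *admissible for* $(\alpha,r,\tau)$ if

$$d(A)\le K\qquad\text{and}\qquad\sum_{t\notin A}\alpha_t\psi_t<\frac r2 .$$

The *mixture complexity* $\mathcal K(\alpha,r,\tau)$ is the least $K$ in an admissible pair.

The pair $(d([T]),[T])$ is always admissible, and no pair with $K<d_1$ is. Since $1-e^{-s}\le s$ and $2\ln(1/\tau)\ge1$, both cases of the definition satisfy

$$\psi_t\le\sqrt{2d_t\ln(1/\tau)/K}. \tag{2}$$

## 3 Generalization Analysis

We first show that $O(K)$ bits approximate an ensemble to exactly the accuracy in Definition 1.

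Enumerate $\mathcal H_T$ so that each $\mathcal H_t$ is an initial segment. A *list* is a finite sequence of pairs $(d,h)$, where $d$ is a positive integer and $h$ has index at most $2^d$. Its *size* is the sum of its $d$'s. At most $2^{i-1}2^i$ lists have size $i\ge1$, so at most $4^s$ lists have size at most $s$. We set $\operatorname{sign}0=1$, and let a majority be $0$ if it is empty or tied.

**Lemma 1.** *Fix $\alpha,\tau,K$ and a set $A$ with $d(A)\le K$. There are $\kappa,\zeta\in[0,1]$ with the following property. For each ensemble $F$ with coefficients $\alpha$, there are random lists $\mathcal L_1,\mathcal L_2$ of sizes at most $400K$ and $20K$ such that*

$$G=\sum_{t\in A}\alpha_th_t+\kappa\sum_{(d,h)\in\mathcal L_1}\sqrt d\,h+\zeta\operatorname*{maj}_{(d,h)\in\mathcal L_2}\operatorname{sign}h \tag{3}$$

*satisfies, for every $x$,*

$$\Pr_G\Big[|G(x)-F(x)|>\sum_{t\notin A}\alpha_t\psi_t\Big]\le\frac\tau2 .$$

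**Proof.** Let $L=\ln(1/\tau)$ and $s_t=Ld_t/K$. Layers of weight zero can be ignored. Omitting a layer with $d_t>K$ causes error at most $\alpha_t=\alpha_t\psi_t$. Split the other layers outside $A$ into $U=\{t:s_t<9\}$ and $M=\{t:s_t\ge9\}$. We approximate the sum over each group to within that group's share of $\sum\alpha_t\psi_t$, with failure probability at most $\tau/4$. An empty group needs no approximation.

*The group $U$.* Put $W=\sum_U\alpha_t\sqrt{s_t}\le3$ and $\kappa=W/(200\sqrt{LK})$. Here $\psi_t^2\ge s_t/(1+s_t)\ge s_t/16$, so an error of $W/4$ is allowed.

Independently for each $t\in U$, round $\alpha_t/(\kappa\sqrt{d_t})$ to an adjacent integer $n_t$, preserving its mean. Then $\operatorname{Var}n_t\le\mathbb En_t$. Put $n_t$ copies of $(d_t,h_t)$ into $\mathcal L_1$.

The middle term of (3) has mean $\sum_U\alpha_th_t(x)$. The contribution of layer $t$ deviates from its mean by at most $\kappa\sqrt{d_t}=W\sqrt{s_t}/(200L)\le3W/(200L)$. The total variance is at most $\sum_U\alpha_t\kappa\sqrt{d_t}=W^2/(200L)$. By Bernstein's inequality, the error exceeds $W/4$ with probability at most

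$$2\exp\Big(-\frac{W^2/16}{(2+\frac12)W^2/(200L)}\Big)=2\tau^5 .$$

The expected size of $\mathcal L_1$ is $\sum_U\alpha_t\sqrt{d_t}/\kappa=200K$. Condition on the size being at most $400K$, an event of probability at least $1/2$. The failure probability is then at most $4\tau^5\le\tau/4$.

*The group $M$.* Put $\zeta=\sum_M\alpha_t(1-\psi_t)$, so the allowed error is $\alpha(M)-\zeta$. Let $M_i=\{t\in M:\lfloor s_t\rfloor=i\}$, and let $j$ maximize $\alpha(M_j)e^{-j/2}$. Then $9\le j\le L$. Since $1-\psi_t\le e^{-s_t}$,

$$\zeta\le\alpha(M_j)e^{-j/2}\sum_{i\ge9}e^{-i/2}\le\tfrac18\,\alpha(M_j)e^{-j/2}.$$

Let $n$ be the least odd integer with $n\ge16L/j$, so that $n\le18L/j$. Form $\mathcal L_2$ from $n$ independent layers of $M_j$, drawn in proportion to their weights. Its size is at most $n(j+1)K/L\le20K$.

If the majority is $+1$, the allowed error can be exceeded only when $\sum_M\alpha_t(1+h_t(x))<2\zeta$. At such an $x$, the layers of $M$ with sign $+1$ have weight less than $2\zeta$. Each draw then has sign $+1$ with probability $p\le e^{-j/2}/4$, so the majority is $+1$ with probability at most $2^np^{n/2}\le e^{-jn/4}\le\tau^4$. The majority $-1$ is handled in the same way, using $1-h_t(x)$. The total failure probability is at most $2\tau^4\le\tau/4$. ∎

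The failure probability $\tau/2$ can be much larger than the gap we want to prove. The next lemma shows that it need not be added to the bound. Write $P$ and $P_S$ for the true and empirical means.

**Lemma 2.** *Let $\mathcal G$ be a finite class of $\{0,1\}$-valued functions on $\mathcal X\times\{\pm1\}$. Let $\tau\in(0,1/2]$ and $\mu=\ln(5|\mathcal G|/\delta)$. With probability at least $1-\delta$,*

$$P(E_0)-P_S(E_1)\le28\sqrt{\tau\mu/m}+23\mu/m$$

*holds for all events $E_0\subseteq E_1$ that meet the following two conditions:*

- *$\min\{P_S(E_1),1-P_S(E_1)\}\le\tau$;*
- *some $u\in\operatorname{conv}\mathcal G$ has $u\ge1-\tau/2$ on $E_0$ and $u\le\tau/2$ outside $E_1$.*

**Proof.** We use the contraction inequality [12, Theorem 4.12]. For independent uniform signs $\epsilon_i$, a bounded set $V\subset\mathbb R^m$, a 1-Lipschitz $\varphi$ with $\varphi(0)=0$, and a convex increasing $\Psi\ge0$, it states that

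$$\mathbb E\,\Psi\Big(\tfrac12\sup_{v\in V}\Big|\sum_i\epsilon_i\varphi(v_i)\Big|\Big)\le\mathbb E\,\Psi\Big(\sup_{v\in V}\Big|\sum_i\epsilon_iv_i\Big|\Big).$$

Let $\phi(s)=\min\{1,\max\{0,2s-1/2\}\}$, $v=3\tau+2\mu/m$ and $\nu=\sqrt{\mu/(mv)}\le1$. Put $\mathcal G'=\mathcal G\cup(1-\mathcal G)$ and

$$\mathcal U=\{u\in\operatorname{conv}\mathcal G':Pu\le v\},\qquad Z=m\sup_{u\in\mathcal U}|(P-P_S)\phi(u)|.$$

Write $z_i$ for the sample points. Symmetrization, followed by contraction with $\varphi=\phi/2$, gives

$$\mathbb Ee^{\nu Z/8}\le\mathbb E\exp\Big(\nu\sup_{u\in\mathcal U}\Big|\sum_i\epsilon_iu(z_i)\Big|\Big).$$

By linearity, the exponent on the right is at most

$$\nu^2mv+\max_{g\in\mathcal G',\,\pm}\Big(\pm\nu\sum_i\epsilon_ig(z_i)-\nu^2mPg\Big).$$

Also $\mathbb Ee^{\pm\nu\epsilon_ig(z_i)}=1+(\cosh\nu-1)Pg\le e^{\nu^2Pg}$. Hence $\mathbb Ee^{\nu Z/8}\le4|\mathcal G|e^{\nu^2mv}$. By Markov's inequality, $Z\le16\sqrt{mv\mu}$ with probability at least $1-4\delta/5$.

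Next, $Pe^{-g}\le e^{-Pg/2}$ for $g\in\mathcal G$. By Markov's inequality and a union bound, with probability at least $1-\delta/5$ all $g\in\mathcal G$ satisfy $Pg\le2P_Sg+2\mu/m$. This inequality extends to $\operatorname{conv}\mathcal G$.

Assume both events, and take $E_0,E_1,u$ as in the statement. We may suppose $P(E_0)>P_S(E_1)$.

- If $P_S(E_1)\le\tau$, then $P_Su\le3\tau/2$, so $u\in\mathcal U$.
- Otherwise $P(E_0)>1-\tau$. Then $P(1-u)\le3\tau/2$, so $1-u\in\mathcal U$.

We have $\mathbf 1_{E_0}\le\phi(u)\le\mathbf 1_{E_1}$ and $\phi(1-u)=1-\phi(u)$. In either case, $P(E_0)-P_S(E_1)\le Z/m\le16\sqrt{v\mu/m}$, which gives the claim. ∎

The two lemmas give our upper bound.

**Theorem 1.** *Let $\delta\in(0,1)$. For $r\in(0,1]$ and $\tau\in(0,1/2]$, consider the implication*

$$\min\{\hat R_r(F),1-\hat R_r(F)\}\le\tau\quad\Longrightarrow\quad\Delta_r(F)\le C\Big(\sqrt{\frac{\tau\mu}m}+\frac\mu m\Big). \tag{4}$$

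*(a) Fix $\alpha,r,\tau$. With probability at least $1-\delta$, every ensemble with coefficients $\alpha$ satisfies (4) with*

$$\mu=\mathcal K(\alpha,r,\tau)+\ln(1/\delta).$$

*(b) With probability at least $1-\delta$, the following holds simultaneously for all $\alpha,r,\tau$, all integers $b\ge1$ with $2^{-b}<r$, and all pairs $(K,A)$ admissible for $(\alpha,r-2^{-b},\tau)$. Every ensemble with coefficients $\alpha$ satisfies (4) with*

$$\mu=K+(|A|+1)b+\ln\ln(e/\tau)+\ln(1/\delta).$$

**Proof.** Throughout, $E_0=\{yF(x)\le0\}$ and $E_1=\{yF(x)<r\}$.

(a) Fix an admissible pair with $K=\mathcal K(\alpha,r,\tau)$. Let $\mathcal G$ consist of the indicators $\mathbf 1[yG(x)\le r/2]$, with $G$ of the form (3). Such a $G$ is determined by three lists: $(d_t,h_t)_{t\in A}$, $\mathcal L_1$ and $\mathcal L_2$. Hence $|\mathcal G|\le4^{421K}$. By Lemma 1 and admissibility, $u(x,y)=\Pr_G[yG(x)\le r/2]$ meets the second condition of Lemma 2. That lemma gives (4).

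(b) Put $\xi=2^{-b}$ and $a=|A|$. We round the real parameters of the test as follows.

- In the first sum of (3), merge equal functions. Round the weight of the function with index $i$ down to a multiple of $\xi/(16i^2)$. The total error is at most $\xi/8$. For an entry $(d,h)$ there are at most $17\cdot2^b4^d$ possible weights.
- Round $\kappa$ down to a multiple of $\xi/(3200K)$, and $\zeta$ down to a multiple of $\xi/8$. Each step changes $G$ by at most $\xi/8$.
- Round $r/2$ down to a multiple $\vartheta$ of $\xi/8$.

Call the rounded function $G'$. By Lemma 1, at each $x$ we have $|G'(x)-F(x)|<r/2-\xi/8$ with probability at least $1-\tau/2$. So $u=\Pr[yG'(x)\le\vartheta]$ meets the second condition of Lemma 2.

All these rounded tests lie in a class that depends only on $(K,a,b)$. Its cardinality is at most

$$4^{421K}\cdot4^K(17\cdot2^b)^a\cdot(3201K\,2^b)\cdot(9\cdot2^b)^2\le e^{C(K+(a+1)b)}.$$

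For every integer $l\ge1$, apply Lemma 2 to this class, with $2^{-l}$ in place of $\tau$ and with failure probability $\delta\,2^{-K-a-1-b}/(l(l+1))$. These probabilities sum to $\delta$ over all $K,b,l\ge1$ and $a\ge0$. For a given $\tau$, use the $l$ with $\tau\le2^{-l}<2\tau$. ∎

**Corollary 1.** *With probability at least $1-\delta$, the following hold for all $\alpha$, all ensembles $F$ with coefficients $\alpha$, and all $r\in(0,1]$. Here $\Gamma=\sum_t\alpha_t\sqrt{d_t}$.*

*(i) For every $\tau\in(0,1/2]$, implication (4) holds with $\mu=r^{-2}\Gamma^2\ln(1/\tau)+\ln(1/\delta)$.*

*(ii) If $\gamma=\mathbb E_S[yF(x)]\ne0$ and $\lambda=\sqrt{\operatorname{Var}_S[yF(x)]}/|\gamma|$, then*

$$\Delta_r(F)\le C\Big(\lambda\sqrt{\frac\mu m}+\frac\mu m\Big),\qquad\mu=\frac{\Gamma^2}{r^2}\ln\Big(2+\min\Big\{\frac1{\lambda^2},\frac{mr^2}{\Gamma^2}\Big\}\Big)+\ln\frac1\delta .$$

**Proof.** (i) Use Theorem 1(b) with $A=\emptyset$, $b=\lceil\log_2(2/r)\rceil$ and $K=\lfloor32r^{-2}\Gamma^2\ln(1/\tau)\rfloor+1$. By (2), $\sum_t\alpha_t\psi_t<r/4$, so the pair is admissible. Since $\Gamma\ge1$, both $b$ and $\ln\ln(e/\tau)$ are $O(K)$.

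(ii) Some $r'\in\{r,r/2\}$ has $|r'-\gamma|\ge|\gamma|/3$. Chebyshev's inequality gives $\min\{\hat R_{r'},1-\hat R_{r'}\}\le9\lambda^2$. Apply (i) at margin $r'$ with

$$\tau=\min\big\{\tfrac12,\ \max\{9\lambda^2,\ \Gamma^2/(r^2m)\}\big\}.$$

The complexity term in (i) is then at most $4\mu$, and $\sqrt\tau\le3\lambda+C\sqrt{\mu/m}$. Finally, $\Delta_r\le\Delta_{r'}$. ∎

**Remark 1.** Take $d_t=\max\{1,\lceil\log_2|\mathcal H_t|\rceil\}$. Jensen's inequality gives

$$\Gamma^2\le\sum_t\alpha_td_t\le\log_2\Big(2\sum_t\alpha_t|\mathcal H_t|\Big),$$

so part (ii) implies (1) for $m\ge2$. Part (i) with $\tau=1/2$ gives the rate $\Gamma/(r\sqrt m)$ of [3]. With equal classes and $\tau=\min\{1/2,\max\{\hat R_r,d_1/(r^2m)\}\}$, it gives the bound of [11].

**Remark 2.** Learning the coefficients costs little. If $r>2^{-d_1}$, take $b=d_1$ in Theorem 1(b). Then $(|A|+1)b\le2K$, so the bound holds uniformly with

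$$\mu=3\,\mathcal K(\alpha,r-2^{-d_1},\tau)+\ln\ln(e/\tau)+\ln(1/\delta).$$

**Remark 3.** Let $|\mathcal H_t|=2^{td}$, $d_t=td$ and $\alpha_t\propto t^{-5/4}$. For large $T$, the class-size terms in (1) and in [11] have order $dT$, and $\Gamma^2$ has order $d\sqrt T$. Put $N=\lceil(16/r)^4\rceil$. The layers beyond $N$ have total weight at most $r/4$. By (2), the others contribute at most $4N^{1/4}\sqrt{2d\ln(1/\tau)/K}$ to $\sum_t\alpha_t\psi_t$. Hence $\mathcal K=O(dr^{-4}\ln(1/\tau))$ at every depth.

## 4 Optimality of the Mixture Complexity

The mixture complexity can jump as the margin varies. If $T=2$ and $\alpha_2=r/2$, it is at least $d_2$ at margin $r$, and equals $d_1$ at every larger margin. A lower bound that lost a constant factor in the margin would therefore not show optimality. Our construction keeps the margin unchanged.

Throughout this section, $\alpha$ is an arbitrary probability vector, $\mathcal K(\tau)=\mathcal K(\alpha,r,\tau)$, and

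$$0<r\le\tfrac15,\qquad d_t\ge18000\ln(t+1)\quad\text{for all }t. \tag{5}$$

### 4.1 Ensembles with prescribed errors

**Lemma 3.** *For every $\tau\in(0,1/2]$ there are $\tau'\in[\tau,1/2]$ and an integer $k\ge1$ such that $k\ln(1/\tau')\ge\mathcal K(\tau)/36000$ and the following holds with $n=\lfloor k/\tau'\rfloor$.*

*There are random nested classes on $\{0,1,\dots,n\}$ with $|\mathcal H_t|\le2^{d_t}$. For each fixed $\Omega\subseteq[n]$ with $|\Omega|\le k$, with probability at least $1/2$ some ensemble with coefficients $\alpha$ has $F\le0$ on $\Omega$ and $F\ge r$ everywhere else.*

**Proof.** *Step 1: parameters.* Let

$$K=\Big\lfloor\frac{\mathcal K(\tau)-1}2\Big\rfloor,\qquad L=\min\Big\{\ln\frac1\tau,\frac K{6000}\Big\},\qquad\tau'=e^{-L},\qquad k=\Big\lfloor\frac K{6000L}\Big\rfloor .$$

Since $\mathcal K(\tau)\ge d_1$, condition (5) gives $K\ge\mathcal K(\tau)/3$ and $L\ge\ln2$. Also $k\ge1$ and $K/12000\le kL\le K/6000$. Put $s_t=Ld_t/K$, and let $\psi_t$ refer to $(K,\tau')$.

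We claim that

$$d(A)\le K\quad\Longrightarrow\quad\sum_{t\notin A}\alpha_t\psi_t\ge r/2. \tag{6}$$

If $\tau'=\tau$, this holds because $K<\mathcal K(\tau)$. Otherwise $s_t=d_t/6000$, so $\sum_t(1-\psi_t)\le\sum_t(t+1)^{-3}<1$. Suppose $A$ violates (6). Form $A'$ by adding to $A$ the heaviest layer $t\notin A$ with $d_t\le K$, if there is one. The added weight is at least $\sum_{t\notin A}\alpha_t(1-\psi_t)$. Thus $\sum_{t\notin A'}\alpha_t<r/2$ and $d(A')\le2K$. This makes $(2K,A')$ admissible for $(\alpha,r,\tau)$, contradicting $2K<\mathcal K(\tau)$.

*Step 2: amplitudes.* Let $B=\{t:d_t>K/2\}$ and $J=[T]\setminus B$. We choose amplitudes $a_t\in[0,\alpha_t]$ and put $\rho=r/2-a(B)$.

If $\alpha(B)\ge r/2$, choose them with $a(B)=r/2$ and $a_t=0$ on $J$. Then $\rho=0$.

Otherwise take $a_t=\alpha_t$ on $B$, so that $\rho>0$. By (6), every $A\subseteq J$ with $d(A)\le K$ has $\sum_{J\setminus A}\alpha_t\psi_t\ge\rho$. In particular $d(J)>K$. As in the greedy rule for knapsack, order $J$ by decreasing $\alpha_t\psi_t/d_t$. Let $A$ be the longest prefix with $d(A)\le K$, and let $\theta_0$ be the ratio of the next layer. Then $d(A)>K/2$ and $\theta_0>0$.

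The function $f(\theta)=\sum_J\min\{\alpha_t\psi_t,\theta d_t\}$ therefore satisfies $f(\theta_0)\ge\rho+\theta_0K/2$, and $f(\theta)\ge\theta K$ for $\theta\le\theta_0$. For $\theta=\min\{\theta_0,2\rho/K\}$ it follows that $f(\theta)\ge\rho+\theta K/2$. So we can choose numbers $v_t$ with

$$0\le v_t\le\min\{\alpha_t\psi_t,\theta d_t\},\qquad\sum_Jv_t=\rho+\theta K/2\le2\rho. \tag{7}$$

Call $t\in J$ *weak* if $\psi_t\le1/4$, and *strong* otherwise. Set $a_t=v_t/(2\psi_t)$ for weak layers and $a_t=v_t/\psi_t$ for strong layers.

Let $a^*$ be the total amplitude of $B$ and the strong layers. Then $a^*\le\alpha(B)+8\rho\le4r$. The weak layers have total weight at most $1-a^*$ and use at most half of it. Since $r\le1/5$,

$$\sum_ta_t\le(1+a^*)/2\le1-r/2.$$

The inequality $\sum_ta_t\le1-r/2$ also holds when $\rho=0$. In both cases we can choose offsets $o_t\in[0,\alpha_t-a_t]$ with sum $r/2$.

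*Step 3: the classes.* A sign vector $\sigma_t\in\{\pm1\}^n$ defines a function with values in $[-1,1]$ by

$$h_t(0)=1,\qquad h_t(i)=(o_t+a_t\sigma_{t,i})/\alpha_t\quad(i\in[n]),$$

where $0/0=0$. The resulting ensemble has $F(0)=1$ and $F(i)=r/2+\sum_ta_t\sigma_{t,i}$.

Each layer receives at most $N_t=\lceil2^{d_t/2}\rceil$ candidate vectors. Let $\mathcal H_t$ consist of the functions defined by the candidates of layers $1,\dots,t$. These classes are nested, and $|\mathcal H_t|\le tN_t\le2^{d_t}$ by (5).

For $t\in B$, the candidates are all vectors with at most $k$ negative entries. Their number is at most $(en/k)^k\le e^{3kL}\le e^{K/2000}\le N_t$. Given $\Omega$, these layers use the vector that is negative exactly on $\Omega$. It remains to select candidates for $J$ with

$$\sum_Ja_t\sigma_{t,i}\ge\rho\quad(i\in[n]\setminus\Omega),\qquad\sum_Ja_t\sigma_{t,i}\le-\rho\quad(i\in\Omega). \tag{8}$$

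If $\rho=0$, any candidates will do. Assume $\rho>0$. For each $t\in J$, draw $N_t$ candidates. All entries are independent, and each equals $-1$ with probability

$$p_t=(1-3\psi_t)/2\quad\text{(weak)},\qquad p_t=e^{-17s_t}/4\quad\text{(strong)}.$$

*Step 4: one layer at one point.* In Steps 4 and 5, $\sigma=(\sigma_t)_{t\in J}$ denotes independent signs with these probabilities. Let $\eta=2L/(\theta K)$ and $\beta_t=\eta a_t$. By (7), $\eta v_t\le2s_t$. Let $\Lambda_t$ be the density of the law of $-\sigma_t$ with respect to that of $\sigma_t$. We claim that

$$\mathbb Ee^{-\beta_t\sigma_t}\le e^{-\eta v_t},\qquad\mathbb E\Lambda_t^2\le e^{100s_t},\qquad\min\{1,2\beta_t\}^2\le16s_t. \tag{9}$$

For a weak layer, $\psi_t^2\le s_t\le2\psi_t^2$, so $\beta_t\le s_t/\psi_t\le2\psi_t$. This gives the third inequality. Hoeffding's lemma gives

$$\mathbb Ee^{-\beta_t\sigma_t}\le e^{-3\beta_t\psi_t+\beta_t^2/2}\le e^{-2\beta_t\psi_t}=e^{-\eta v_t}.$$

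Also $\mathbb E\Lambda_t^2=1+36\psi_t^2/(1-9\psi_t^2)\le1+83s_t$.

For a strong layer, $s_t>1/16$, which gives the third inequality. It also gives $\mathbb E\Lambda_t^2\le1/p_t\le e^{40s_t}$. Since $\beta_t\le8s_t$,

$$p_t(e^{2\beta_t}-1)\le2\beta_tp_te^{16s_t}=\beta_te^{-s_t}/2\le\beta_t(1-\psi_t).$$

Hence $\mathbb Ee^{-\beta_t\sigma_t}=e^{-\beta_t}\big(1+p_t(e^{2\beta_t}-1)\big)\le e^{-\beta_t\psi_t}=e^{-\eta v_t}$. This proves (9).

*Step 5: all layers at one point.* Write $\Lambda_I=\prod_{t\in I}\Lambda_t$ and define

$$\Phi(\sigma)=\exp\Big(-\eta\Big(\sum_Ja_t\sigma_t-\rho\Big)\Big),\qquad w=\max\{0,1-\Phi\},\qquad w^*(\sigma)=\Lambda_J(\sigma)\,w(-\sigma).$$

Positivity of $w$ implies the first inequality in (8), and positivity of $w^*$ implies the second. By (7) and (9), $\mathbb E\Phi\le e^{-\eta\theta K/2}=\tau'$. So $\bar w:=\mathbb Ew=\mathbb Ew^*\ge1/2$.

Let $D_tw$ be the change in $w$ when $\sigma_t$ moves from $-1$ to $+1$. Let $\Phi_t^-$ be $\Phi$ with $\sigma_t$ set to $-1$. Then

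$$0\le D_tw\le(1-e^{-2\beta_t})\min\{1,\Phi_t^-\},$$

so $(D_tw)^2\le16s_t\min\{1,\Phi_t^-\}$ by (9). Moreover $p_t\mathbb E\Phi_t^-\le\mathbb E\Phi\le\tau'$.

For $I\subseteq J$, let $w_I$ and $w_I^*$ be the conditional expectations of $w$ and $w^*$ given $\sigma_I$. The Efron–Stein inequality [2] states that any function $g$ of these signs has $\operatorname{Var}g\le\sum_tp_t(1-p_t)\mathbb E(D_tg)^2$. With Jensen's inequality, it yields

$$\operatorname{Var}w_I\le16\tau's(I),\qquad\operatorname{Var}\big[w_I(-\sigma_I)\big]\le4s(I).$$

We have $w_I^*=(\Lambda_I-1)\,w_I(-\sigma_I)+w_I(-\sigma_I)$ and $0\le w_I\le1$. So (9) gives $\operatorname{Var}w_I^*\le2(e^{100s(I)}-1)+8s(I)$. Therefore

$$\frac{\mathbb Ew_I^2}{\bar w^2}\le e^{64\tau's(I)},\qquad\frac{\mathbb E(w_I^*)^2}{\bar w^2}\le1+8(e^{100s(I)}-1)+32s(I)\le e^{832s(I)}. \tag{10}$$

*Step 6: the second moment.* A *selection* picks one candidate index for each $t\in J$. Give it the weight

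$$Y=\prod_{i\in[n]\setminus\Omega}w(\sigma_{\cdot,i})\prod_{i\in\Omega}w^*(\sigma_{\cdot,i}),$$

and let $Z$ be the sum of $Y$ over all selections. If $Z>0$, some selection satisfies (8).

Each $Y$ has mean $\bar w^n$. Suppose two selections agree exactly on $I$. At each point their signs are conditionally independent given those in $I$, and different points are independent. By (10), together with $n\tau'\le k$ and $ks_t\le d_t/6000$,

$$\mathbb E[YY']/\bar w^{2n}\le e^{896ks(I)}\le2^{d(I)/4}.$$

The fraction of ordered pairs of selections that agree exactly on $I$ is at most $2^{-d(I)/2}$. So by (5),

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{I\subseteq J}2^{-d(I)/4}=\prod_{t\in J}(1+2^{-d_t/4})\le2 .$$

The Cauchy–Schwarz inequality gives $\Pr[Z>0]\ge1/2$. ∎

### 4.2 The lower bound

We now place the prescribed errors on points that the sample under-represents.

**Theorem 2.** *Assume (5). For $m\ge1$ and $\tau_0\in[0,1/2]$, let*

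$$\varepsilon=\min\Bigg\{1,\ \inf_{\tau\in(0,1/2],\ \tau\ge\tau_0}\Bigg(\sqrt{\frac{\tau\mathcal K(\tau)}m}+\frac{\mathcal K(\tau)}m\Bigg)\Bigg\}.$$

*There are a distribution $\mathcal D$ and nested classes with $|\mathcal H_t|\le2^{d_t}$ such that, with probability at least $c$ over $S$, some ensemble with coefficients $\alpha$ satisfies*

$$\hat R_r(F)\le\tau_0\qquad\text{and}\qquad\Delta_r(F)\ge c\,\varepsilon .$$

**Proof.** We use the following reverse Chernoff bound.

**Lemma 4** (Klein and Young [8]). *If $X\sim\operatorname{Bin}(m,p)$, $p,\epsilon\in(0,1/2]$ and $\epsilon^2pm\ge3$, then $\Pr[X\le(1-\epsilon)pm]\ge e^{-9\epsilon^2pm}$.*

Fix $\tau\in(0,1/2]$, to be chosen at the end, and take $\tau',k,n$ from Lemma 3. All labels are $+1$. Each $i\in[n]$ has mass $p=\tau/k$, and the point $0$ has the remaining mass. Let $X_i$ count the occurrences of $i$ in $S$. Put $\nu=mp$ and $q=3+\frac19\ln(1/\tau')$.

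If $\nu\le4q$, call $i\in[n]$ *rare* when $X_i=0$. If $\nu>4q$, call it rare when $X_i\le\nu-\sqrt{q\nu}$. Each point is rare with probability at least $e^{-9q}=e^{-27}\tau'$. This follows from $(1-p)^m\ge e^{-2\nu}$ in the first case, and from Lemma 4 with $\epsilon=\sqrt{q/\nu}$ in the second. So the number $N$ of rare points has $\mathbb EN\ge e^{-27}k/2$.

For $i\ne j$, the conditional law of $X_i$ is stochastically decreasing in $X_j$. The events of being rare therefore have nonpositive covariances, and $\mathbb EN^2\le(\mathbb EN)^2+\mathbb EN$. By the Paley–Zygmund inequality, $N\ge e^{-27}k/4$ with probability at least an absolute constant.

Let $\Omega$ consist of the first $\min\{N,k\}$ rare points. Draw the classes of Lemma 3 independently of $S$. For every $S$, they realize $\Omega$ with probability at least $1/2$. By averaging we can fix the classes so that, with probability at least $c$ over $S$, the set $\Omega$ is realized and $|\Omega|\ge e^{-27}k/4$.

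The realizing ensemble has test error $|\Omega|\nu/m$ and margin loss $\sum_{i\in\Omega}X_i/m$. Since $kq\ge\mathcal K(\tau)/324000$,

$$\hat R_r(F)\le\tau,\qquad\Delta_r(F)\ge\frac{|\Omega|}m\min\{\nu,\sqrt{q\nu}\}\ge c\min\Big\{\tau,\sqrt{\frac{\tau\mathcal K(\tau)}m}\Big\}. \tag{11}$$

Call $\tau$ *small* if $m\tau\le\mathcal K(\tau)/81000$. For small $\tau$ we have $\nu\le4q$, so $\hat R_r(F)=0$ and $\Delta_r(F)\ge c\tau$.

It remains to choose $\tau$. If $\tau_0$ is positive and not small, take $\tau=\tau_0$. Then $\mathcal K(\tau)/m=O(\tau)$, so the right side of (11) is at least a constant multiple of $\varepsilon$.

Otherwise let $\tau^*$ be the supremum of the small values in $(0,1/2]$. Small values exist because $\mathcal K\ge1$, and $\tau^*\ge\tau_0$. Take a small $\tau>\tau^*/2$. It suffices to show that $\varepsilon=O(\tau)$. If $\tau>1/4$, this follows from $\varepsilon\le1$. If $\tau\le1/4$, then $2\tau$ is allowed in the infimum and is not small. Thus $\mathcal K(2\tau)/m=O(\tau)$, and again $\varepsilon=O(\tau)$. ∎

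**Remark 4.** Apply Theorem 1(a) at a nearly minimizing $\tau$. At any constant confidence, it gives $\Delta_r(F)\le C\varepsilon$ for all ensembles with coefficients $\alpha$ and $\hat R_r(F)\le\tau_0$. Under (5), the worst-case gap is therefore $\Theta(\varepsilon)$, with constants independent of $T$, $\alpha$, $(d_t)$, $r$, $\tau_0$ and $m$.

**Remark 5.** Theorem 2 concerns bounds that hold for all ensembles over classes of the given sizes. A particular training algorithm may do better. We do not claim optimality among bounds that also use $\lambda$, and we have not optimized the constants in (5).

## 5 Conclusion

We replaced the complexity term in the deep forest margin bound by the mixture complexity $\mathcal K$. It accounts for storing some layers, sampling others, and omitting those whose classes are too large. The resulting bound contains the margin-ratio bound of Lv, Yang and Zhou, and can stay bounded in depth when that bound does not. Under (5), it gives the exact order of the worst-case gap for each choice of coefficients and class sizes. Whether a small margin ratio allows a further gain at a prescribed depth remains open.
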